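# Mixed Variational Problems on Prox-Regular Sets: Exact Regularization and the Weight sin θ/θ

Claude

*Autonomous unpublished manuscript*

**Abstract** A variational problem on a uniformly $r$-prox-regular subset of a Hilbert space is known to be equivalent to a regularized variational inequality. We ask when this remains true after a lower semicontinuous term $\varphi$ is added. We characterize the functions $\varphi$ for which the mixed problem is, for every operator, a regularized nonconvex mixed variational inequality with a fixed skew-symmetric bifunction. For these functions the customary term $\varphi(v)-\varphi(u)$ can fail. It always works after multiplication by $\sin\theta/\theta$, where $\theta$ is the angle subtended by the chord $[u,v]$ in a circle of radius $r$. In dimension at least two, no other function of $\|v-u\|$ has this property. The proof rests on exact global characterizations of the lower semicontinuous functions whose subdifferential is hypomonotone with a modulus proportional to the norm of the subgradient. In Euclidean space, the result covers every lower semicontinuous geodesically convex $\varphi$.

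**Keywords** Regularized nonconvex mixed variational inequalities · Prox-regularity · Proximal subdifferential · Hypomonotonicity · Primal lower nice functions

**Mathematics Subject Classification** 47J20 · 49J40 · 49J52 · 26B25

## 1 Introduction

Variational inequalities go back to Fichera [1] and Stampacchia [2]. Their mixed form, which contains an additional convex function, models friction and other nonsmooth effects [3]. In the convex theory, such an inequality is equivalent to a subdifferential inclusion, so a local optimality condition can be used as a global estimate.

Part of this equivalence survives on uniformly prox-regular sets [4–6], where variational problems were studied in [7,8]. Balooee [9] showed that the reformulation in [8] is not equivalent to the original problem, and he corrected it. If $K$ is uniformly $r$-prox-regular, then $0\in Tu+N_K^P(u)$ holds exactly when

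$$\langle Tu,v-u\rangle+\frac{\|Tu\|}{2r}\|v-u\|^2\ge0,\qquad\forall v\in K;$$

see [9, Lemma 4.2]. He also introduced the *regularized nonconvex mixed variational inequality* (RNMVI): find $u\in K$ such that

$$\langle Tu,v-u\rangle+\frac{\|Tu\|}{2r}\|v-u\|^2+\psi(v,u)-\psi(u,u)\ge0,\qquad\forall v\in K.\tag{1}$$

His convergence theorems assume that $\psi$ is skew-symmetric, and for a function $\varphi$ of one variable he takes $\psi(v,u)=\varphi(v)$. No equivalence is stated for the mixed problem.

We therefore ask which mixed problems can be written in the form (1). Let $\varphi:K\to\mathbb R$ be lower semicontinuous, and let $\varphi_K$ be its extension by $+\infty$. The *mixed variational problem* is to find $u\in K$ with

$$0\in Tu+\partial\varphi_K(u),\tag{2}$$

where $\partial$ is the proximal subdifferential. We prove that some skew-symmetric $\psi$ makes (1) and (2) equivalent for all $T$ if and only if $\varphi$ satisfies an explicit midpoint inequality, and that this property can be checked locally. In that case (2) is equivalent to

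$$\langle Tu,v-u\rangle+\frac{\|Tu\|}{2r}\|v-u\|^2+\frac{\sin\theta}{\theta}\big(\varphi(v)-\varphi(u)\big)\ge0,\qquad\forall v\in K.\tag{3}$$

Here $\theta=2\arcsin(\|v-u\|/2r)$, and $\theta=\pi$ when $\|v-u\|\ge2r$. In dimension at least two, no other function of the distance serves as a weight for all these pairs $(K,\varphi)$. Without the weight, the inequality can have no solution even when (2) has exactly one.

These statements follow from Theorem 3.1, which concerns arbitrary proper lower semicontinuous functions. Its two extreme cases are classical. A function with monotone subdifferential is convex [10], which corresponds to $r=\infty$. For indicator functions, prox-regularity is characterized by hypomonotonicity of the normal cone [6] and by a midpoint property [11,12].

The closest work between these extremes concerns the $(p,q)$-convex and $\phi$-convex functions of De Giorgi, Degiovanni, Marino and Tosques [13,14], from which we take the idea of displaced midpoints, and Poliquin's primal lower nice functions [15]. The latter are characterized by hypomonotonicity in [15–17]. To our knowledge, these characterizations are local or change the constants. Ours is global and keeps the constant, which is impossible for the unweighted subgradient inequality.

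Section 2 fixes the notation, Section 3 proves the characterization, and Section 4 applies it to (1) and (2).

## 2 Preliminaries and Basic Facts

Let $\mathcal H$ be a real Hilbert space and let $0<r<\infty$. We write $B[z,\rho]$ for a closed ball and $d_C$ for the distance to a set $C$. The abbreviation lsc means lower semicontinuous.

**Definition 2.1** Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be finite at $u$. A vector $p$ is a *proximal subgradient* of $f$ at $u$, written $p\in\partial f(u)$, if for some $c>0$ and all $v$ near $u$,
$$f(v)\ge f(u)+\langle p,v-u\rangle-c\|v-u\|^2.$$
For the indicator function of a closed set $K$, this gives the *proximal normal cone* $N_K^P(u)$.

Equivalently, $p$ is the gradient at $u$ of a $C^2$ function that locally touches $f$ from below at $u$. Hence

$$\partial(f+h)(u)=\partial f(u)+\nabla h(u),\qquad \partial(\chi\circ f)(u)=\chi'(f(u))\,\partial f(u),\tag{4}$$

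whenever $h$ is $C^2$ near $u$, and $\chi\in C^2(\mathbb R)$ satisfies $\chi'>0$ and $\chi(+\infty)=+\infty$.

Put
$$Q_{u,p}(v):=\langle p,v-u\rangle-\frac{\|p\|}{2r}\|v-u\|^2.$$
This expression is positively homogeneous in $p$, and

$$Q_{u,p+q}\ge Q_{u,p}+Q_{u,q},\qquad Q_{u,p}\le\frac{r\|p\|}2,\qquad Q_{u,p}(v)\le0\ \text{ if }\|v-u\|\ge2r.\tag{5}$$

**Definition 2.2** A nonempty closed set $K$ is *uniformly $r$-prox-regular* if $Q_{u,p}(v)\le0$ for all $u,v\in K$ and $p\in N_K^P(u)$.

**Definition 2.3** [9] A bifunction $\psi:K\times K\to\mathbb R$ is *skew-symmetric* if
$$\psi(u,u)-\psi(u,v)-\psi(v,u)+\psi(v,v)\ge0,\qquad\forall u,v\in K.$$

We use two functions associated with a circle of radius $r$:
$$\delta_r(a):=r-\sqrt{r^2-a^2}\quad(0\le a<r),\qquad \sigma_r\Big(2r\sin\frac\theta2\Big):=\frac{\sin\theta}\theta\quad(0<\theta<\pi).$$
We set $\sigma_r(0)=1$ and $\sigma_r(t)=0$ for $t\ge2r$. The number $\delta_r(a)$ is the distance between the midpoint of a chord of length $2a$ and the midpoint of its shorter arc.

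Replacing $f$ by $f(r\,\cdot)$ reduces the statements below to $r=1$. In that case $1/\sigma_1(t)=I(t^2/2)$ for $t<2$, where
$$I(s):=\int_0^1\frac{d\tau}{1-2s\tau(1-\tau)},\qquad I(1-\cos\theta)=\frac\theta{\sin\theta}.$$
The function $I$ is smooth and strictly increasing on $(-\infty,2)$, with $I(0)=1$. Differentiating $I(1-\cos\theta)\sin\theta=\theta$ gives

$$s(2-s)I'(s)+(1-s)I(s)=1,\qquad0\le s<2.\tag{6}$$

The following form of Stegall's principle replaces compactness.

**Lemma 2.1** [18, Section 1.4] *Let $F$ be proper, lsc and bounded below on a closed ball of $\mathcal H$. There are vectors $e$ of arbitrarily small norm such that $F-\langle e,\cdot\rangle$ attains its minimum on that ball.*

**Lemma 2.2** *Let $F$ be lsc and bounded below on $B[z,\rho]$. Suppose that $F(x_0)<\infty$ and $\|x_0-z\|\le\rho_0<\rho$. For every $\varepsilon>0$ there are $x,e\in\mathcal H$ and $\lambda\ge0$ such that*
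$$\|x-z\|<\rho,\qquad F(x)\le F(x_0)+\varepsilon,\qquad\|e\|\le\varepsilon,\qquad e-\lambda(x-z)\in\partial F(x),$$
*and $\lambda=0$ if $\|x-z\|\le\rho_0$.*

*Proof* Let $h(x)=M(\|x-z\|^2-\rho_0^2)_+^3$, with $M>0$ so large that $F+h>F(x_0)+\varepsilon$ on the boundary of the ball. By Lemma 2.1, $F+h-\langle e,\cdot\rangle$ has a minimizer $x$ for some $e$ with $\|e\|\le\min\{\varepsilon,\varepsilon/2\rho\}$. Then $F(x)+h(x)\le F(x_0)+\varepsilon$, so $x$ is an interior point. By (4), $e-\nabla h(x)\in\partial F(x)$. □

## 3 Formulations and Characterization Results

In this section, $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper and lsc, and $C$ is the closure of $\operatorname{dom}f$. We consider four conditions.

**(H)** For all $p\in\partial f(u)$ and $q\in\partial f(v)$,
$$\langle p-q,u-v\rangle\ge-\frac{\|p\|+\|q\|}{2r}\|u-v\|^2.$$
Equivalently, $Q_{u,p}(v)+Q_{v,q}(u)\le0$.

**(S)** For all $p\in\partial f(u)$ and all $v$ with $\|v-u\|<2r$,

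$$f(v)\ge f(u)+\frac{Q_{u,p}(v)}{\sigma_r(\|v-u\|)}.\tag{7}$$

**(M)** For all $u,v\in\operatorname{dom}f$ with $\|u-v\|<2r$, there is $x\in\mathcal H$ such that

$$\Big\|x-\frac{u+v}2\Big\|\le\delta_r\Big(\frac{\|u-v\|}2\Big),\qquad f(x)\le\frac{f(u)+f(v)}2.\tag{8}$$

**(L)** For every $\varepsilon>0$, each point of $C$ has a neighborhood $U$ such that, for all $u,v\in U$ and $p\in\partial f(u)$,
$$f(v)\ge f(u)+\langle p,v-u\rangle-\frac{(1+\varepsilon)\|p\|+\varepsilon}{2r}\|v-u\|^2.$$

We first show that the right-hand side of (7) satisfies the reverse of (H) relative to $(u,p)$. This is where the weight enters.

**Lemma 3.1** *Let $r=1$, $p\in\mathcal H$, and $\Psi(x)=I(\|x\|^2/2)\,Q_{0,p}(x)$. Then*
$$Q_{0,p}(x)+Q_{x,\nabla\Psi(x)}(0)\ge0\qquad\text{whenever }\|x\|<2.$$

*Proof* By homogeneity, we may assume $\|p\|=1$. Write $s=\|x\|^2/2$, $q=\langle p,x\rangle-s$, $I=I(s)$ and $I'=I'(s)$. Then
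$$\nabla\Psi=I\,(p-x)+I'q\,x,\qquad\|p-x\|^2=1-2q,\qquad\langle p-x,x\rangle=q-s.$$
Put $R=I-q(I+sI')$. For $x\ne0$, expansion of the squares and (6) give
$$R^2-\|\nabla\Psi\|^2=q^2\big(I^2-2(1-s)II'-s(2-s)I'^2\big)=\frac{q^2(I^2-1)}{s(2-s)}.$$
If $q\ne0$, the last expression is positive. If $q=0$, then $R=I>0$. Thus the continuous function $R$ has no zero in the open ball of radius $2$. It is therefore positive there, and $\|\nabla\Psi\|\le R$. Using (6) again,
$$\langle\nabla\Psi,x\rangle+s\|\nabla\Psi\|\le (q-s)I+2sI'q+sR=q\big((1-s)I+s(2-s)I'\big)=q.$$
The left-hand side is $-Q_{x,\nabla\Psi(x)}(0)$, and $q=Q_{0,p}(x)$. □

The next proposition requires no regularity of $f$ beyond lower semicontinuity. Its counterpart for $r=\infty$ is the subdifferential test of Jules and Lassonde [19].

**Proposition 3.1** *Let $u,p\in\mathcal H$, and suppose that $Q_{u,p}(x)+Q_{x,\xi}(u)\le0$ whenever $\xi\in\partial f(x)$. Then* (7) *holds for all $v$ with $\|v-u\|<2r$. In particular,* (H) *implies* (S).

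*Proof* Take $r=1$ and $u=0$, and put $g=f-\Psi$ on the open ball of radius $2$. Suppose that $g(v)<g(0)$, where $\|v\|<\rho<2$. Define the nonnegative lsc function
$$F(x)=\exp g(x)+\gamma\|x\|,\qquad x\in B[0,\rho].$$
Choose $\gamma>0$ and then $\varepsilon>0$ so small that
$$F(v)+\varepsilon<F(0),\qquad2\varepsilon<\gamma(1-\rho/2).$$

Lemma 2.2 with $x_0=v$ gives a point $x\ne0$ and a subgradient $e-\lambda x\in\partial F(x)$. The norm is smooth near $x$. By (4),
$$c\zeta+\nabla\Psi(x)\in\partial f(x),\qquad\text{where }\ \zeta=e-b\frac{x}{\|x\|},$$
with $b=\gamma+\lambda\|x\|$ and $c=\exp(-g(x))>0$. The hypothesis, (5) and Lemma 3.1 yield
$$0\ge Q_{0,p}(x)+Q_{x,c\zeta+\nabla\Psi(x)}(0)\ge c\,Q_{x,\zeta}(0).$$
On the other hand,
$$Q_{x,\zeta}(0)\ge\|x\|\Big(b-\varepsilon-\frac\rho2(b+\varepsilon)\Big)\ge\|x\|\big(\gamma(1-\rho/2)-2\varepsilon\big)>0.$$
This contradiction shows that $g\ge g(0)$, which is (7). □

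To pass from (S) to (M), we need two lemmas.

**Lemma 3.2** *Let $r=1$, and let $m,b,y,e\in\mathcal H$ with $a=\|b\|<1$ and $t=\|y\|<1$. For $\lambda\ge0$, put*
$$x=m+y,\qquad\xi=e-\lambda y,\qquad N=\frac{\lambda t}2(2t-t^2-a^2).$$
*Then*

$$Q_{x,\xi}(m\pm b)\ge N\mp\lambda(1-t)\langle y,b\rangle-4\|e\|.\tag{9}$$

*Moreover, $N\ge0$ if $\lambda=0$ or $t\ge\delta_1(a)$.*

*Proof* Expansion gives $Q_{x,-\lambda y}(m\pm b)=N\mp\lambda(1-t)\langle y,b\rangle$. Since $\|x-(m\pm b)\|<2$, we have $Q_{x,e}(m\pm b)\ge-4\|e\|$. Now (5) gives (9). Finally, $2t-t^2$ increases on $[0,1]$ and equals $a^2$ at $t=\delta_1(a)$. □

**Lemma 3.3** *Suppose that, for every pair $u,v$ as in* (M)*, the two inequalities in* (8) *can be satisfied simultaneously with arbitrarily small additive errors. Then* (M) *holds.*

*Proof* Take $r=1$. Put $m=(u+v)/2$, $\mu=(f(u)+f(v))/2$, and
$$\tau=\lim_{\varepsilon\downarrow0}d_{\{f\le\mu+\varepsilon\}}(m).$$
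Then $\tau\le\delta_1(\|u-v\|/2)<1$. Choose $x_k\in\operatorname{dom}f$ with $\limsup f(x_k)\le\mu$ and $\|x_k-m\|\to\tau$.

If $\{x_k\}$ is not a Cauchy sequence, there are two subsequences whose mutual distances tend to $2\beta$, with $0<\beta\le\tau$. By the parallelogram law, the distances from their midpoints to $m$ tend to $\sqrt{\tau^2-\beta^2}$. Applying the hypothesis to these pairs, we get points $z_k$ with $\limsup f(z_k)\le\mu$ and
$$\limsup\|z_k-m\|\le\sqrt{\tau^2-\beta^2}+1-\sqrt{1-\beta^2}<\tau.$$
The strict inequality holds because $t-\sqrt{t^2-\beta^2}$ is strictly decreasing for $t\ge\beta$. This contradicts the definition of $\tau$. Hence $\{x_k\}$ converges, and its limit satisfies (8) by lower semicontinuity. □

**Proposition 3.2** *Condition* (S) *implies* (M).

*Proof* Take $r=1$, and write $u=m+b$ and $v=m-b$ with $0<a=\|b\|<1$. Put $\delta=\delta_1(a)$ and $\mu=(f(u)+f(v))/2$, and fix $\rho\in(a,1)$.

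Since $f$ is bounded below near $u$, Lemma 2.2 gives a point of $B[m,\rho]$ at which $f$ has a subgradient. The diameter of this ball is less than $2$, so (S) shows that $f$ is bounded below on it.

For $k\ge1$, apply Lemma 2.2 on $B[m,\rho]$ to
$$F=f+k(\|\cdot-m\|^2-\delta^2)_+^3,$$
with $x_0=u$, $\rho_0=a$ and $\varepsilon=1/k$. We obtain $x=m+y$ and $\xi=e-\lambda y\in\partial f(x)$ such that
$$t=\|y\|<\rho,\qquad\|e\|\le1/k,\qquad\lambda\ge6k(t^2-\delta^2)_+^2.$$
Since $\delta<a$, we also have $\lambda=0$ if $t\le\delta$. Thus $N\ge0$ in Lemma 3.2.

Let $I_\pm=I(\|y\mp b\|^2/2)$ and $I_*=I(2\rho^2)$. Monotonicity of $I$ gives
$$1\le I_\pm\le I_*,\qquad(I_--I_+)\langle y,b\rangle\ge0.$$
By (S) and (9),
$$2\mu-2f(x)\ge I_+Q_{x,\xi}(u)+I_-Q_{x,\xi}(v)\ge2N-8I_*/k.$$
As $k\to\infty$, it follows that $\limsup f(x)\le\mu$ and that $N$ stays bounded. The lower bound on $\lambda$ then forces $\limsup t\le\delta$. Lemma 3.3 completes the proof. □

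Condition (L) already follows from an asymptotic form of (M).

**Lemma 3.4** *Suppose that for every $\varepsilon>0$ there is $\eta>0$ with the following property: all $u,v\in\operatorname{dom}f$ with $\|u-v\|\le\eta$ admit a point $x$ such that*
$$\Big\|x-\frac{u+v}2\Big\|\le\frac{1+\varepsilon}{8r}\|u-v\|^2,\qquad f(x)\le\frac{f(u)+f(v)}2.$$
*Then* (L) *holds. In particular,* (M) *implies* (L).

*Proof* Take $r=1$ and $0<\varepsilon<1$. Let $p\in\partial f(u)$ and $v\in\operatorname{dom}f$, with $\ell=\|v-u\|\le\min\{\eta/2,\varepsilon/4\}$. Set $v_0=v$, let $v_{k+1}$ be a point supplied by the hypothesis for $u,v_k$, and put $D_k=2^k(v_k-u)$.

As long as $\|D_k\|\le(1+\varepsilon)\ell$, the next point is defined and
$$\|D_{k+1}-D_k\|\le2^{-k}(1+\varepsilon)^3\ell^2/4.$$
By induction, the construction continues indefinitely and
$$\|D_k-D_0\|\le(1+\varepsilon)^3\ell^2/2\le\varepsilon\ell.$$
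For large $k$, Definition 2.1 gives
$$f(v)-f(u)\ge2^k\big(f(v_k)-f(u)\big)\ge\langle p,D_k\rangle-c\,2^{-k}\|D_k\|^2.$$
Therefore $f(v)-f(u)\ge\langle p,v-u\rangle-(1+\varepsilon)^3\|p\|\ell^2/2$. Since $\varepsilon$ is arbitrary, (L) follows. The last assertion holds because $\delta_r(t/2)=t^2/8r+O(t^4)$. □

We now pass from the local condition to the global one by bisection.

**Proposition 3.3** *Suppose that* (L) *holds and that*

$$d_C\Big(\frac{u+v}2\Big)\le\delta_r\Big(\frac{\|u-v\|}2\Big)\qquad\text{for all }u,v\in C\text{ with }\|u-v\|<2r.\tag{10}$$

*Then* (H) *holds.*

*Proof* Suppose that (H) fails for $p\in\partial f(u)$ and $q\in\partial f(v)$. It then fails with some $r'<r$ in place of $r$. Rescale so that $r'=1<r$. Throughout this proof, $Q$ is formed with radius $1$, so
$$Z:=Q_{u,p}(v)+Q_{v,q}(u)>0.$$

We may assume that $f$ is bounded below. Indeed, put $t_0=\min\{f(u),f(v)\}$, and define $\chi(t)=t$ for $t\ge t_0$ and $\chi(t)=t_0+\tanh(t-t_0)$ for $t<t_0$. This function is $C^2$, convex and bounded below, with $0<\chi'\le1$. By (4) and the tangent inequality for $\chi$, the function $\chi\circ f$ satisfies (L). It has the same domain as $f$ and retains the subgradients $p$ and $q$.

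Put $m=(u+v)/2$ and $a=\|u-v\|/2$. By (5), $0<a<1$. Let $\delta=\delta_1(a)$ and $P=Q_{u,p}+Q_{v,q}$. We claim that

$$P\ge Z/2\quad\text{on }B[m,\delta].\tag{11}$$

With $w=\|p\|+\|q\|>0$, completing the square gives $P(x)=P_*-\frac w2\|x-z\|^2$ for some $z\in\mathcal H$. By (5), $P_*\le w/2$. Also,
$$0<Z=P(u)+P(v)=2P_*-w\big(\|m-z\|^2+a^2\big).$$
Hence $\|m-z\|\le\sqrt{1-a^2}=1-\delta$. For $x\in B[m,\delta]$, we get
$$\|x-z\|^2\le\|m-z\|^2+2\delta(1-\delta)+\delta^2=\|m-z\|^2+a^2,$$
which proves (11).

Since $\delta_r(a)<\delta$, condition (10) shows that $\operatorname{dom}f$ meets $B[m,\delta]$. Apply Lemma 2.2 to $f$ on $B[m,\delta+\varepsilon]$, with $\rho_0=\delta$ and $\delta+\varepsilon<1$. It gives a point $x$ in this ball and $\xi\in\partial f(x)$. By Lemma 3.2,
$$Q_{x,\xi}(u)+Q_{x,\xi}(v)\ge-8\varepsilon.$$
Since $P$ is Lipschitz on bounded sets, (11) now yields
$$\big[Q_{u,p}(x)+Q_{x,\xi}(u)\big]+\big[Q_{v,q}(x)+Q_{x,\xi}(v)\big]\ge Z/2-O(\varepsilon).$$
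Note that $\delta<a^2$. For small $\varepsilon$, one of the two brackets is therefore at least $Z/(4(1+a))$, and both $\|x-u\|$ and $\|x-v\|$ are at most $a+a^2$.

Keep the pair corresponding to this bracket and repeat the construction. We obtain pairs $u_k,v_k$, with half-distances $a_k$ and violations $Z_k>0$, such that
$$a_{k+1}\le\frac{a_k(1+a_k)}2,\qquad\frac{Z_{k+1}}{a_{k+1}^2}\ge\frac1{(1+a_k)^3}\,\frac{Z_k}{a_k^2}.$$
As $a_0<1$, the sequence $\{a_k\}$ decreases geometrically. Consequently, $Z_k\ge c\|u_k-v_k\|^2$ for some $c>0$ and all $k$. Consecutive pairs share a point, so $u_k$ and $v_k$ converge to a common limit in $C$.

Use (L) at this limit, with $\varepsilon<\min\{r-1,c\}$. Adding the inequalities at $u_k$ and $v_k$ gives $Z_k\le\varepsilon\|u_k-v_k\|^2$ for large $k$, a contradiction. □

We can now prove the main result of this section.

**Theorem 3.1** *Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper and lsc, and let $0<r<\infty$. The following statements are equivalent:*

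(a) *$f$ satisfies* (H);

(b) *$f$ satisfies* (S);

(c) *$f$ satisfies* (M);

(d) *$f$ satisfies* (L)*, and the closure of its domain is uniformly $r$-prox-regular.*

*Proof* Propositions 3.1 and 3.2 give (a) ⇒ (b) ⇒ (c). Condition (M) implies (L) by Lemma 3.4, and it implies (10) by continuity. Thus Proposition 3.3 gives (c) ⇒ (a).

Apply this equivalence to the indicator function of $C$. For that function, (S) means that $C$ is uniformly $r$-prox-regular, by (5). By Lemma 3.3, (M) means that (10) holds. Hence (d) is equivalent to the conjunction of (L) and (10). We have shown that this conjunction follows from (c) and implies (a). □

Primal lower nice functions are described by a modulus comparable to $1+\|p\|$. An additional variable brings such a modulus within Theorem 3.1. For $\alpha\ge0$, put $\|p\|_\alpha=(\alpha^2+\|p\|^2)^{1/2}$.

**Corollary 3.1** *For a proper lsc function $f$, the following statements are equivalent:*

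(a) *For all $p\in\partial f(u)$ and $q\in\partial f(v)$,*
$$\langle p-q,u-v\rangle\ge-\frac{\|p\|_\alpha+\|q\|_\alpha}{2r}\|u-v\|^2.$$

(b) *For all $p\in\partial f(u)$ and $v\in\operatorname{dom}f$,*
$$\sigma_r(\|v-u\|)\big(f(v)-f(u)\big)\ge\langle p,v-u\rangle-\frac{\|p\|_\alpha}{2r}\|v-u\|^2.$$

*If $f\in C^2(\mathcal H)$, they are also equivalent to*

$$\langle\nabla^2f(x)h,h\rangle\ge-\frac{\|\nabla f(x)\|_\alpha}r\|h\|^2,\qquad\forall x,h\in\mathcal H.\tag{12}$$

*Proof* Let $F(x,t)=f(x)+\alpha t$ on $\mathcal H\times\mathbb R$. Then $\partial F(x,t)=\partial f(x)\times\{\alpha\}$, so (a) is equivalent to (H) for $F$. Condition (S) for $F$, used at $t=0$, gives (b) when $\|v-u\|<2r$. At larger distances, (b) is automatic. Adding two instances of (b) gives (a).

For $f\in C^2(\mathcal H)$, (12) follows from (a) by differentiation. Conversely, (12), Taylor's formula and continuity of $\nabla f$ give (L) for $F$. Theorem 3.1 then gives (a). □

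Under a two-sided Hessian bound, estimates between two points follow from Grönwall's lemma along the segment, as in the theory of $(L_0,L_1)$-smooth functions [20]. That argument does not apply to (12), which gives no upper bound on the growth of the gradient.

## 4 Mixed Variational Problems and Some Further Comments

We now answer the question of the Introduction. The next theorem contains [9, Lemma 4.2] as the case $\varphi=0$.

**Theorem 4.1** *Let $K\subset\mathcal H$ be uniformly $r$-prox-regular, and let $\varphi:K\to\mathbb R$ be lsc. The following statements are equivalent:*

(a) *There is a skew-symmetric $\psi:K\times K\to\mathbb R$ such that* (1) *and* (2) *have the same solutions for every $T:K\to\mathcal H$.*

(b) *Problems* (2) *and* (3) *have the same solutions for every $T:K\to\mathcal H$.*

(c) *$\varphi_K$ satisfies the midpoint condition* (M).

(d) *$\varphi_K$ satisfies the local condition* (L).

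*Proof* By Theorem 3.1, each of (c) and (d) is equivalent to (H) and to (S) for $\varphi_K$.

Assume (a), and let $p\in\partial\varphi_K(u)$ and $q\in\partial\varphi_K(v)$. Taking $T\equiv-p$ and then $T\equiv-q$, we obtain
$$Q_{u,p}(v)+Q_{v,q}(u)\le\psi(v,u)-\psi(u,u)+\psi(u,v)-\psi(v,v)\le0.$$
Thus (H) holds.

Next assume (S). A solution $u$ of (2) satisfies (3), by (7) when $\|v-u\|<2r$ and by (5) otherwise. Conversely, if $u$ solves (3), then (7) holds near $u$ for $\varphi_K$ with $p=-Tu$. Its right-hand side is smooth and has gradient $p$ at $u$. Hence $u$ solves (2), and (b) follows.

Finally, (b) implies (a), because (3) is (1) with the skew-symmetric bifunction

$$\psi(v,u)=\sigma_r(\|v-u\|)\big(\varphi(v)-\varphi(u)\big).\tag{13}$$

□

We call $(K,\varphi)$ *admissible* if it satisfies the hypotheses and the equivalent statements of Theorem 4.1. The weight in (13) is uniquely determined in the following sense.

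**Theorem 4.2** *Let $\dim\mathcal H\ge2$ and $\kappa:(0,\infty)\to\mathbb R$. Suppose that, for every admissible pair and every $T$, each solution $u$ of* (2) *satisfies*
$$\langle Tu,v-u\rangle+\frac{\|Tu\|}{2r}\|v-u\|^2+\kappa(\|v-u\|)\big(\varphi(v)-\varphi(u)\big)\ge0,\qquad\forall v\in K\setminus\{u\}.$$
*Then $\kappa=\sigma_r$ on $(0,\infty)$.*

*Proof* Take $r=1$ and orthonormal vectors $e_1,e_2$, and put $z(t)=e_1\cos t+e_2\sin t$. For $0<\theta<\pi$, let $K=z([0,\theta])$ and $\varphi(z(t))=\pm t$. Midpoints of arcs satisfy (8), so both pairs are admissible by Theorems 3.1 and 4.1.

For every $n>0$, the vector $p=-ne_1\pm e_2$ belongs to $\partial\varphi_K(e_1)$. Taking $T\equiv-p$, $u=e_1$ and $v=z(\theta)$ gives
$$\pm\theta\,\kappa\big(2\sin(\theta/2)\big)\ge\pm\sin\theta-\big(\sqrt{n^2+1}-n\big)(1-\cos\theta).$$
Letting $n\to\infty$ with both signs, we get $\kappa=\sigma_1$ on $(0,2)$.

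For $t\ge2$, let $K$ consist of two points at distance $t$, and let $\varphi$ take the values $0$ and $1$. This pair is admissible, and both points solve (2) with $T=0$. Hence $\pm\kappa(t)\ge0$. □

The choice $\psi(v,u)=\varphi(v)$ is skew-symmetric and gives problem (53) of [9]. By Theorem 4.1, whenever that problem is equivalent to (2) for all $T$, so is (3). The converse fails, even under the continuity and pseudomonotonicity assumptions of [9, Theorem 4.8].

*Example 4.1* In $\mathbb R^2$, let $r=1$, $z(t)=(\cos t,\sin t)$, and
$$K=z([-\pi/4,\pi/4]),\qquad\varphi(z(t))=t,\qquad Tx=5x-(2,1).$$
This pair is admissible, as in the preceding proof. On $K$ we have $\|Tz(t)\|^2=30-10(2\cos t+\sin t)\le25$. Therefore
$$\langle Tu-Tv,u-v\rangle\ge\tfrac12\big(\|Tu\|+\|Tv\|\big)\|u-v\|^2,$$
so $T$ is pseudomonotone with respect to $\varphi$ in the sense of [9, Definition 4.2].

The solutions of (2) correspond to the constrained stationary points of $t-2\cos t-\sin t$ on $[-\pi/4,\pi/4]$. This function is strictly convex there, and its derivative vanishes at $0$. Thus $u=(1,0)$ is the only solution.

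Every solution of the unweighted inequality solves (2), by Definition 2.1. At $u=(1,0)$ and $v=z(t)$, however, its left-hand side is
$$(\sqrt{10}-3)(1-\cos t)-\sin t+t,$$
which is less than $-0.03$ for $t=-\pi/4$. Hence the unweighted inequality has no solution. In (3), the last term becomes $\sin t$, and the expression is nonnegative.

We close this section with two ways of recognizing admissible pairs. The first uses the following result of Boissonnat, Lieutier and Wintraecken [21]. In a uniformly $r$-prox-regular set $K\subset\mathbb R^n$, the intrinsic distance between points at Euclidean distance $\ell<2r$ is at most $2r\arcsin(\ell/2r)$. By compactness, such points are joined by a shortest path in $K$.

**Corollary 4.1** *Let $K\subset\mathbb R^n$ be uniformly $r$-prox-regular. Let $\varphi:K\to\mathbb R$ be lsc and convex along every shortest path in $K$ parametrized by arc length. Then* (2) *and* (3) *are equivalent for every $T$.*

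*Proof* Let $\gamma$ be a shortest path of length $L<\pi r$, parametrized by arc length. Such paths are known to be $C^{1,1}$ [22], and we recall why $\|\gamma''\|\le1/r$. By the quoted distance estimate, a subarc of length $h$ with chord $\ell$ satisfies
$$h^2-\ell^2\le h^2-4r^2\sin^2(h/2r)\le\frac{h^4}{12r^2}.$$
By the parallelogram law, the second differences of $\gamma$ are uniformly $O(h^2)$, so $\gamma'$ is Lipschitz. For subarcs centered at a point $t$ where $\gamma''(t)$ exists,
$$h^2-\ell^2=\frac12\iint\|\gamma'(s)-\gamma'(s')\|^2\,ds\,ds'=\frac{h^4}{12}\|\gamma''(t)\|^2+o(h^4).$$
Thus $\|\gamma''\|\le1/r$ almost everywhere.

If $\gamma$ joins $u$ to $v$, its midpoint $x$ consequently satisfies $\|x-(u+v)/2\|\le L^2/8r$. Convexity gives $\varphi(x)\le(\varphi(u)+\varphi(v))/2$. Since $L/\|u-v\|\to1$ uniformly as $\|u-v\|\to0$, Lemma 3.4 gives (L), and Theorem 4.1 applies. □

For smooth data, admissibility is exactly a pointwise inequality.

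**Corollary 4.2** *Let $K\subset\mathbb R^n$ be a uniformly $r$-prox-regular smooth submanifold without boundary, with second fundamental form $\mathrm{II}$. Let $\varphi\in C^2(K)$. Then $(K,\varphi)$ is admissible if and only if*

$$\operatorname{Hess}_K\varphi(u)(h,h)\ge-\|\nabla_K\varphi(u)\|\sqrt{r^{-2}-\|\mathrm{II}_u(h,h)\|^2}\tag{14}$$

*for every $u\in K$ and every unit tangent vector $h$ at $u$.*

*Proof* The subgradients of $\varphi_K$ at $u$ are the vectors $p=\nabla_K\varphi(u)+\nu$, with $\nu$ normal to $K$. For $v=\exp_u(th)$, Taylor's formula gives
$$\varphi(v)-\varphi(u)-Q_{u,p}(v)=\frac{t^2}2\Big(\operatorname{Hess}_K\varphi(u)(h,h)-\langle\nu,\mathrm{II}_u(h,h)\rangle+\frac{\|p\|}r\Big)+(1+\|p\|)\,o(t^2).$$
The remainder is uniform in $h$ and $\nu$, and locally uniform in $u$. Hence (L) holds exactly when the expression in large parentheses is nonnegative for all $u,h,\nu$. The case $\varphi=0$ shows that $\|\mathrm{II}_u(h,h)\|\le1/r$. Taking the infimum over $\nu$ gives (14). □

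Thus an admissible $\varphi$ must have nonnegative second derivative in the directions where $K$ has the maximal curvature $1/r$. In flatter directions it may be concave, by an amount proportional to its slope.

## 5 Conclusions

For real-valued lsc functions on uniformly prox-regular sets, we have determined when the mixed variational problem is, for all operators, an RNMVI with a fixed skew-symmetric bifunction. Whenever any such bifunction works, (13) works, and in dimension at least two its weight is the only one valid for all admissible pairs. The underlying theorem identifies hypomonotonicity, a subgradient inequality and a midpoint inequality for arbitrary proper lsc functions, with the same radius in each.

If $\varphi$ is continuous, so is (13). For an admissible pair, [9, Theorems 3.1 and 3.2] applied with this bifunction therefore give convergence to a solution of (2), under their remaining hypotheses. The existence of solutions and the solvability of the auxiliary problems in those algorithms are separate questions, which we have not addressed.
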